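\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ris}{\hat{\bm J}_{r,I}}
\newcommand{\rpl}{\hat{\bm J}_{r,P}}

\title[A Short Proof for Tensor Learning in Ising Models]{A Short Proof of the Interaction Screening and Pseudolikelihood Bounds for Tensor Learning in Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the two main theorems of Liu and Mukherjee, which bound the errors of the regularized pseudolikelihood and interaction screening estimators in $k$-spin Ising models. The penalties, the eigenvalue assumption, the sample size requirement and the rate are the same as theirs, and the constants are explicit. One argument of less than a page treats both estimators, using only convexity, Taylor's theorem and Hoeffding's inequality. It needs no global estimate of a Taylor remainder, no restricted strong convexity of the sample loss, and no result from the general theory of penalized $M$-estimators.
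\end{abstract}

\maketitle

\section{Introduction}

In a $k$-spin Ising model, binary variables interact in groups of size $k$, and the strengths of the interactions are recorded in a tensor. Learning the model means estimating this tensor from independent samples. For $k=2$, Ravikumar et al.\ \cite{rwl} analyzed nodewise $\ell_1$-penalized pseudolikelihood, and Vuffray et al.\ \cite{vmlc} introduced interaction screening, which uses an exponential loss in place of the logistic one. Lokhov et al.\ \cite{lvmc} showed that both methods, followed by thresholding, recover the graph at every temperature. Guarantees for higher-order interactions were obtained by Klivans and Meka \cite{km} for an online algorithm, and by Vuffray et al.\ \cite{vml} for a constrained form of interaction screening.

Liu and Mukherjee \cite[Theorems 1 and 2]{lm} bounded the $\ell_2$ errors of the two penalized estimators for every $k$. Their proof follows the scheme of \cite{vmlc}, and has three layers beyond its concentration estimates. First, a calculus inequality, different for each loss, bounds the Taylor remainder on the whole real line. Next, the sample Gram matrix is shown to inherit a restricted eigenvalue bound, which gives restricted strong convexity of each sample loss. Finally, a cone lemma and an error bound are quoted from Negahban et al.\ \cite{nega}. Nine lemmas are used in addition to the quoted results.

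We show that all three layers can be omitted if the error vector is shrunk into the unit $\ell_1$-ball at the outset. On that ball, the argument of the loss moves by at most $1$, so Taylor's theorem already gives curvature of the right order. On the same ball, $\|w\|_1^2\leq\|w\|_1$, so the penalty covers the cost of replacing the sample Gram matrix by its expectation. The cone condition and the error bound are then read off from a single inequality, \eqref{basic} below.

\subsection{The Tensor Recovery Problem}
Let $2\leq k\leq p$, and let $\bm J$ be a symmetric tensor indexed by $[p]^k$ whose entries vanish whenever two indices coincide. We observe $n$ independent copies of a vector $\bm X\in\{-1,1\}^p$ with law
\[
\p_{\bm J}(\bm x)\propto e^{H(\bm x)},\qquad H(\bm x):=\sum_{(r_1,\ldots,r_k)\in[p]^k}J_{r_1,\ldots,r_k}\,x_{r_1}\cdots x_{r_k},
\]
and write $\En$ for the average over the sample. Let $d$ be the maximum degree of the hypergraph of nonzero entries of $\bm J$, and put
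\[
\beta:=\max|J_{r_1,\ldots,r_k}|,\qquad B:=k!\beta d,\qquad N:=\binom{p-1}{k-1}.
\]
Fix a node $r$. Define two vectors in $\R^N$, indexed by the tuples $r_1<\cdots<r_{k-1}$ in $[p]\setminus\{r\}$, by
\[
\bm J_r:=(J_{r,r_1,\ldots,r_{k-1}}),\qquad Z:=(X_rX_{r_1}\cdots X_{r_{k-1}}).
\]
Set $\theta:=k!\bm J_r$, and let $S$ be its support. The terms of $H(\bm X)$ that contain $X_r$ add up to $U:=\langle\theta,Z\rangle$. Note that $|S|\leq d$ and $|U|\leq\|\theta\|_1\leq B$.

Given the other spins, the observed value of $X_r$ has probability $1/(1+e^{-2U})$. In this notation, the \textit{regularized pseudolikelihood estimator} (RPLE) and the \textit{regularized interaction screening estimator} (RISE) of \cite{lm} are
\begin{align}
\rpl&\in\arg\min_{y\in\R^N}\ \En\log\bigl(1+e^{-2k!\langle y,Z\rangle}\bigr)+\lambda\|y\|_1,\label{rple}\\
\ris&\in\arg\min_{y\in\R^N}\ \En\, e^{-k!\langle y,Z\rangle}+\lambda\|y\|_1.\label{rise}
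\end{align}
For $\lambda>0$ both objectives are continuous and coercive, so minimizers exist. Our bounds hold for all of them.

We make explicit two conventions that the proofs in \cite{lm} use tacitly. The maximum defining $\beta$ is taken over absolute values, and the failure probability $\varepsilon$ in the two theorems satisfies $N/\varepsilon\geq2$. The latter is automatic unless $p=k$, when there is only one possible hyperedge. Neither convention can be dropped.

\subsection{Related Work on $\ell_1$-Penalized Estimation}
The closest argument to ours is due to van de Geer \cite[Lemma 4.2]{vdg07}, \cite{vdg08}, from whom we take the device of shrinking the error by convexity. After that step, she controls the supremum of an empirical process through symmetrization, contraction and concentration theorems. Here, a Taylor expansion reduces the randomness to finitely many bounded averages. Bach \cite{bach} and Huang and Zhang \cite{hz} treat the logistic loss by another route, which controls the relative variation of its second derivative.

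The other ingredients also have precedents. The passage from a basic inequality to a cone is standard for the Lasso \cite{brt,nega}. Absorbing an extra $\ell_1$ term into the penalty is suggested in \cite[Section 3.1]{vdg08}, and Loh and Wainwright \cite{lw} do this for a squared $\ell_1$ term under a side constraint. The spin-flip identity in our proof extends the screening identity of \cite[Lemma 1]{vmlc}, and our two uses of Hoeffding's inequality are those of \cite{lm}. Our contribution is to combine these steps so that nothing else is needed.

\subsection{Structure of the Paper}
Section \ref{sec:main} contains the entire proof. We establish one bound for a general loss, and then substitute the losses of the RPLE and the RISE. Appendix \ref{sec:conv}, which the proof does not use, explains why the two conventions are necessary.

\section{Main Results}\label{sec:main}

The only result we quote is Hoeffding's inequality \cite{hoeff}: an average of $n$ independent $[-1,1]$-valued random variables differs from its mean by more than $t>0$ with probability at most $2e^{-nt^2/2}$.

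\subsection{A general bound for $\ell_1$-penalized $M$-estimators}
Let $\phi:\R\to\R$ be convex and twice continuously differentiable. For $\varepsilon\in(0,1)$ and $v\in\R^N$, define
\[
\tau:=\sqrt{\frac{2\log(4N/\varepsilon)}{n}},\qquad F(v):=\En\,\phi\bigl(U+\langle v,Z\rangle\bigr)+2\tau\|\theta+v\|_1 .
\]
Thus $F$ is a penalized loss, written as a function of the error $v$. We impose two conditions on $\phi$.

\begin{condition}\label{cond1}
The function $u\mapsto e^u\phi'(u)$ is even, and $|\phi'|\leq1$ on $[-B,B]$.
\end{condition}

\begin{condition}\label{cond2}
For some $\kappa\in(0,1]$, we have $\phi''\geq\kappa$ on $[-B-1,B+1]$.
\end{condition}

Our assumption on the model is Assumption 1 of \cite{lm}. The matrix $Q$ below equals the one there, since $X_r^2=1$.

\begin{assumption}\label{asm}
For some $\alpha>0$, the matrix $Q:=\E[ZZ^\top]$ satisfies $w^\top Qw\geq\alpha\|w\|_2^2$ on the cone $K:=\{w\in\R^N:\|w\|_1\leq4\|w_S\|_1\}$.
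\end{assumption}

\begin{proposition}\label{prop}
Suppose that Conditions \ref{cond1} and \ref{cond2} and Assumption \ref{asm} hold, and that $32d\tau<\alpha\kappa$. Then, with probability at least $1-\varepsilon$, every $v$ with $F(v)\leq F(0)$ satisfies
\[
\|v\|_2\leq\frac{8\tau\sqrt d}{\alpha\kappa}.
\]
\end{proposition}

\begin{proof}
Up to normalization, $\E[\phi'(U)Z]$ is the sum over all configurations of
\[
e^{H-U}\cdot e^U\phi'(U)\cdot Z.
\]
Flipping the spin at $r$ preserves $H-U$ and negates $U$ and $Z$. It therefore preserves the first two factors and negates the third, so $\E[\phi'(U)Z]=0$. Put $\hat Q:=\En[ZZ^\top]$. All entries of $\phi'(U)Z$ and $ZZ^\top$ lie in $[-1,1]$, so Hoeffding's inequality gives
\begin{equation}\label{event}
\bigl\|\En[\phi'(U)Z]\bigr\|_\infty\leq\tau\qquad\text{and}\qquad\max_{a,b}|\hat Q_{ab}-Q_{ab}|\leq2\tau,
\end{equation}
except with probability at most $2N\cdot\frac{\varepsilon}{4N}+2N^2\bigl(\frac{\varepsilon}{4N}\bigr)^4\leq\varepsilon$.

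Suppose that \eqref{event} holds and $F(v)\leq F(0)$. Set $w:=v/\max\{1,\|v\|_1\}$. Then $F(w)\leq F(0)$ by convexity, and $|\langle w,Z\rangle|\leq\|w\|_1\leq1$. Apply Taylor's theorem with Condition \ref{cond2} to the loss, and the triangle inequality on $S$ to the penalty:
\[
0\geq F(w)-F(0)\geq\bigl\langle w,\En[\phi'(U)Z]\bigr\rangle+\frac\kappa2\,w^\top\hat Qw+2\tau\bigl(\|w\|_1-2\|w_S\|_1\bigr).
\]
The inner product is at least $-\tau\|w\|_1$, and hence
\begin{equation}\label{basic}
\frac\kappa2\,w^\top\hat Qw+\tau\|w\|_1\leq4\tau\|w_S\|_1 .
\end{equation}
The first term is nonnegative, so $w\in K$. By \eqref{event}, we also have $\frac\kappa2w^\top(Q-\hat Q)w\leq\kappa\tau\|w\|_1^2\leq\tau\|w\|_1$. Assumption \ref{asm} and \eqref{basic} now give
\[
\frac{\alpha\kappa}2\|w\|_2^2\leq\frac\kappa2\,w^\top Qw\leq4\tau\|w_S\|_1\leq4\tau\sqrt d\,\|w\|_2,
\]
which is the claimed bound for $w$. Finally, since $w\in K$,
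\[
\|w\|_1\leq4\sqrt d\,\|w\|_2\leq\frac{32d\tau}{\alpha\kappa}<1,
\]
and this forces $w=v$.
\end{proof}

If $N/\varepsilon\geq2$, then $\tau^2\leq6\log(N/\varepsilon)/n$. In that case, with probability at least $1-\varepsilon$, every minimizer $v$ of $F$ satisfies
\begin{equation}\label{useful}
\|v\|_2\leq\frac{20\sqrt d}{\alpha\kappa}\sqrt{\frac{\log(N/\varepsilon)}{n}},\qquad\text{provided that}\quad n>\frac{6144\,d^2}{\alpha^2\kappa^2}\log\frac N\varepsilon .
\end{equation}

\subsection{The Regularized Pseudo-Likelihood Estimator}
The following is Theorem 1 of \cite{lm}. The factor $\max\{e^{4k!\beta d},1\}$ appearing there equals $e^{4k!\beta d}$.

\begin{theorem}\label{thm1}
Let Assumption \ref{asm} hold at the node $r$, let $\varepsilon\in(0,1)$ with $N/\varepsilon\geq2$, and take
\[
\lambda=4\sqrt2\,k!\sqrt{\frac{\log(4N/\varepsilon)}{n}}.
\]
Put $M_1=1.4\times10^6$ and $M_2=300$. If $n>M_1d^2\alpha^{-2}e^{4k!\beta d}\log(N/\varepsilon)$, then with probability at least $1-\varepsilon$,
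\[
\|\rpl-\bm J_r\|_2\leq\frac{M_2\sqrt d\,e^{2k!\beta d}}{\alpha\,k!}\sqrt{\frac{\log(N/\varepsilon)}{n}}.
\]
\end{theorem}

\begin{proof}
Take $\phi(u)=\frac12\log(1+e^{-2u})$. Since $\lambda=4k!\tau$, the objective in \eqref{rple} equals $2F(k!(y-\bm J_r))$. We have
\[
\phi'(u)=-\frac{e^{-u}}{2\cosh u}\in(-1,0),\qquad\phi''(u)=\frac1{2\cosh^2u}\geq\frac{e^{-2|u|}}2 .
\]
As $2e^2<15$, Conditions \ref{cond1} and \ref{cond2} hold with $\kappa=e^{-2B}/15$. Apply \eqref{useful} to $v=k!(\rpl-\bm J_r)$.
\end{proof}

\subsection{The Regularized Interaction Screening Estimator}
The following is Theorem 2 of \cite{lm}.

\begin{theorem}\label{thm2}
Let Assumption \ref{asm} hold at the node $r$, let $\varepsilon\in(0,1)$ with $N/\varepsilon\geq2$, and take
\[
\lambda=2\sqrt2\,k!\,e^{k!\beta d}\sqrt{\frac{\log(4N/\varepsilon)}{n}}.
\]
Put $M_1=5.6\times10^4$ and $M_2=60$. If $n>M_1d^2\alpha^{-2}e^{4k!\beta d}\log(N/\varepsilon)$, then with probability at least $1-\varepsilon$,
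\[
\|\ris-\bm J_r\|_2\leq\frac{M_2\sqrt d\,e^{2k!\beta d}}{\alpha\,k!}\sqrt{\frac{\log(N/\varepsilon)}{n}}.
\]
\end{theorem}

\begin{proof}
Take $\phi(u)=e^{-B-u}$. Since $\lambda=2k!e^B\tau$, the objective in \eqref{rise} equals $e^BF(k!(y-\bm J_r))$. Here $-\phi'=\phi''=\phi$, so Conditions \ref{cond1} and \ref{cond2} hold with $\kappa=e^{-2B}/3$. Apply \eqref{useful} to $v=k!(\ris-\bm J_r)$.
\end{proof}

\begin{remark}
The sample size requirement was used only to conclude that $w=v$. Without it, convexity of $\phi$ and \eqref{event} still give
\[
0\geq F(v)-F(0)\geq-\tau\|v\|_1+2\tau(\|v\|_1-2\|\theta\|_1),
\]
so $\|v\|_1\leq4B$. Hence both theorems hold for \textit{every} $n\geq1$ if their error bounds are multiplied by $\max\{1,4k!\beta d\}$.
\end{remark}

\appendix
\section{Necessity of the Two Conventions}\label{sec:conv}

The following examples show that, without either convention, no absolute constants $M_1,M_2$ make Theorem \ref{thm1} or Theorem \ref{thm2} true.

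In \cite{lm}, $\beta$ is defined as the largest entry of $\bm J$, but the proofs use $|U|\leq k!\beta d$. To see that absolute values are needed, let $k=2$, $p=3$, $r=1$ and $J_{1,2}=J_{2,1}=-b<0$, with all other entries zero. The largest entry is $0$, and $d=\alpha=1$. With $\beta$ read as $0$, the penalty, the sample size requirement and the error bound would not depend on $b$. Comparing the objective with its value at $y=0$ shows that either estimator has $\ell_1$-norm at most $1/\lambda$. Its error is thus at least $b-1/\lambda$, which is unbounded in $b$.

For the second convention, let $p=k$, so that $N=1$, and fix $\bm J\neq0$ and $n=1$. Either loss has derivative $\pm k!$ at $y=0$, while $\lambda>k!$. Both estimators therefore vanish for every sample, and their error is $\beta$. As $\varepsilon\uparrow1$, however, the sample size requirement is eventually met and the error bound tends to $0$. Proposition \ref{prop}, which keeps $\log(4N/\varepsilon)$ in place of $\log(N/\varepsilon)$, is valid in this case too.

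\begin{thebibliography}{99}

\bibitem{bach}
Bach, F. (2010), \textit{Self-concordant analysis for logistic regression}, Electronic Journal of Statistics, Vol. 4, 384--414.

\bibitem{brt}
Bickel, P.J., Ritov, Y. and Tsybakov, A.B. (2009), \textit{Simultaneous analysis of Lasso and Dantzig selector}, The Annals of Statistics, Vol. 37 (4), 1705--1732.

\bibitem{hoeff}
Hoeffding, W. (1963), \textit{Probability inequalities for sums of bounded random variables}, Journal of the American Statistical Association, Vol. 58, 13--30.

\bibitem{hz}
Huang, J. and Zhang, C.-H. (2012), \textit{Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications}, Journal of Machine Learning Research, Vol. 13, 1839--1864.

\bibitem{km}
Klivans, A. and Meka, R. (2017), \textit{Learning graphical models using multiplicative weights}, Proceedings of the 58th IEEE Symposium on Foundations of Computer Science, arXiv:1706.06274.

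\bibitem{lm}
Liu, T. and Mukherjee, S. (2023), \textit{Interaction screening and pseudolikelihood approaches for tensor learning in Ising models}, arXiv:2310.13232.

\bibitem{lw}
Loh, P.-L. and Wainwright, M.J. (2015), \textit{Regularized $M$-estimators with nonconvexity: Statistical and algorithmic theory for local optima}, Journal of Machine Learning Research, Vol. 16, 559--616.

\bibitem{lvmc}
Lokhov, A.Y., Vuffray, M., Misra, S. and Chertkov, M. (2018), \textit{Optimal structure and parameter learning of Ising models}, Science Advances, Vol. 4 (3), arXiv:1612.05024.

\bibitem{nega}
Negahban, S.N., Ravikumar, P., Wainwright, M.J. and Yu, B. (2012), \textit{A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers}, Statistical Science, Vol. 27 (4), 538--557.

\bibitem{rwl}
Ravikumar, P., Wainwright, M.J. and Lafferty, J.D. (2010), \textit{High-dimensional Ising model selection using $\ell_1$-regularized logistic regression}, The Annals of Statistics, Vol. 38 (3), 1287--1319.

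\bibitem{vdg07}
van de Geer, S.A. (2007), \textit{On non-asymptotic bounds for estimation in generalized linear models with highly correlated design}, IMS Lecture Notes--Monograph Series, Vol. 55, 121--134.

\bibitem{vdg08}
van de Geer, S.A. (2008), \textit{High-dimensional generalized linear models and the lasso}, The Annals of Statistics, Vol. 36 (2), 614--645.

\bibitem{vml}
Vuffray, M., Misra, S. and Lokhov, A.Y. (2020), \textit{Efficient learning of discrete graphical models}, Advances in Neural Information Processing Systems 33, arXiv:1902.00600.

\bibitem{vmlc}
Vuffray, M., Misra, S., Lokhov, A.Y. and Chertkov, M. (2016), \textit{Interaction screening: Efficient and sample-optimal learning of Ising models}, Advances in Neural Information Processing Systems 29, arXiv:1605.07252.

\end{thebibliography}

\end{document}
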